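# A short proof of the partial/rest coverage regret bound, and its limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Viano and Cevher (2023) bound the regret of GOLF in online reinforcement learning (RL) by $\mathcal O\big(H(\sqrt{c_1P_{\tt cov}}+P_{\tt out}/\sqrt{P_{\tt cov}})\sqrt{\beta T\log T}\big)$. We give a short, self-contained proof that uses no exploration phase, stopping time or case analysis over policies. It covers every $T\ge2$ when $c_1$ is existentially quantified, as in their statement. It also covers every prescribed $c_1\ge1$ when the $\mathcal O$-notation discards terms independent of $T$, as in their proofs. The leading constant is $5$ in both cases. We then show that the bound is false if it is read uniformly over MDPs, $T$ and $c_1$, and we prove a nearly sharp replacement for that reading. The theorem's closing clause, that the two coverage coefficients can always be balanced, is also false, so its balanced bound is obtained only when a balance exists.

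## 1 Introduction

Coverage conditions compare the state-action distributions of many policies with one fixed distribution. They arose in offline RL, and Xie et al. (2023) showed that they also govern online exploration. Under Bellman completeness, the GOLF algorithm (Jin et al., 2021) has regret $\mathcal O(H\sqrt{C_{\tt cov}\beta T\log T})$, where $C_{\tt cov}$ is the coverability coefficient.

Liu et al. (2023) replace $C_{\tt cov}$ by two coefficients: $P_{\tt cov}$ for the policies near a reference policy, and $P_{\tt out}$ for the rest. Their main result, Theorem 1, is the regret bound displayed in the abstract. Its proof assigns a stopping time to every state-action pair, treats the episodes before and after that time separately, and subdivides the later episodes by the size of a density ratio. A potential lemma and two concentration lemmas are imported from earlier work.

In Section 3, we obtain a regret bound from one deterministic inequality and one exponential moment.

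In Section 4, we deduce the partial/rest bound by substitution, and give counterexamples to the parts and readings of the theorem that we do not prove.

In Section 5, we explain why the other theorem of that paper, on linear MDPs, is not reproved here: it fails on a three-action example.

**Technical contributions:** 1) We count the current episode in the cumulative occupancy measure. This adds at most $1$ to the in-sample error and turns the sums that remain into lower Riemann sums, so no exploration phase is needed. 2) We derive both properties of the confidence sets from a single one-sided inequality. The only probabilistic tools we import are Hoeffding's lemma and Markov's inequality.

**Goal of this paper:** We aim for the simplest complete argument and an exact account of what it establishes. The algorithm and the assumptions are unchanged.

## 2 Preliminaries and related work

**Notations:** Write $[n]=\{1,\dots,n\}$ and $\mathcal Z=\mathcal S\times\mathcal A$. For functions on $\mathcal Z$, let $\langle u,v\rangle=\sum_z u(z)v(z)$ and $u(B)=\sum_{z\in B}u(z)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure. We set $0/0=0$, $x/0=\infty$ for $x>0$, and $\sup\emptyset=0$.

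### 2.1 Basic concepts

**Markov decision processes:** The MDP has a countable state space $\mathcal S$, a finite action space $\mathcal A$, horizon $H$, initial state $s_1$, transitions $\mathbb P_h$ and rewards $r_h(s,a)\ge0$. The total reward of a trajectory is at most $1$. Countability is implicit in Liu et al. (2023), whose definitions and proofs sum probability mass functions over $\mathcal Z$.

The occupancy measure $\rho_h^\pi$ is the law of $(s_h,a_h)$ under the policy $\pi$. With the usual value functions $V^\pi$, $V^\star$ and $Q^\star$, the regret of $\pi^1,\dots,\pi^T$ is
$$
{\tt Regret}(T)=\sum_{t=1}^T\big[V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big]\le T .
$$

**Function approximation:** The learner has a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ with $\mathcal F_h\subseteq[0,1]^{\mathcal Z}$, and we put $\mathcal F_{H+1}=\{0\}$. The Bellman operator is
$$
(\mathcal T_hf_{h+1})(z)=r_h(z)+\mathbb E_{s'\sim\mathbb P_h(\cdot|z)}\max_a f_{h+1}(s',a).
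$$
Greedy policies break ties by a fixed order on $\mathcal A$. Throughout, $\Pi$ is any policy class containing the greedy policies of $\mathcal F$. Appendix A recalls GOLF and its confidence sets $\mathcal F^{(t)}$. We write $\rho_h^t$ for the occupancy measure of its $t$-th policy.

### 2.2 Related works on function approximation

**Online RL under coverability:** The closest argument is that of Xie et al. (2023). We take from it the pointwise supremum of occupancy measures and the change of measure by Cauchy–Schwarz. That argument, with its exploration phase and potential lemma, is the simplest earlier proof of a coverability regret bound known to us.

Placing the current distribution in the denominator has precedents. Amortila et al. (2024a) compare the current occupancy with a mixture that includes it. The $L_1$-coverage objective of Amortila et al. (2024b) adds a multiple of the target occupancy to the denominator. A similar device appears in online regression (Vovk, 2001; Azoury and Warmuth, 2001). The second estimate in Eq. (7) is standard in online learning (Auer et al., 2002).

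**Online RL with offline data:** Tan and Xu (2024), following Li et al. (2023), split the state-action space in the analysis and use a different complexity measure on each part. Our split into a finite set and its complement is of this kind, although we use no offline data.

**Confidence sets:** The statement of Lemma 2 is due to Jin et al. (2021, Lemmas 39 and 40), who use Freedman's inequality. We prove it by the standard exponential-moment method for least squares (see Russo and Van Roy, 2013; Zhang, 2023). The telescoping of regret into Bellman errors is from Jiang et al. (2017).

### 2.3 Coverage conditions

**Definition 1** (Xie et al., 2023). Let $m_h(z)=\sup_{\pi\in\Pi}\rho_h^\pi(z)$. The coverability coefficient is $C_{\tt cov}=\max_h m_h(\mathcal Z)$.

**Remark:** *i)* This agrees with the definition through density ratios. For a distribution $\mu$, the inequality $m_h\le C\mu$ forces $C\ge m_h(\mathcal Z)$. Equality is attained exactly at $\mu=m_h/m_h(\mathcal Z)$.

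*ii)* The coefficient is always finite. Comparing trajectory probabilities with those of the uniformly random policy gives $m_h\le|\mathcal A|^h\rho_h^{\rm unif}$, so $C_{\tt cov}\le|\mathcal A|^H$.

### 2.4 Basic assumptions

**Assumption 1** (Realizability). $Q_h^\star\in\mathcal F_h$ for all $h\in[H]$.

**Assumption 2** (Bellman completeness). $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for all $h\in[H]$.

Let $\mathscr N_{\mathcal F}(\epsilon)$ be the covering number of $\mathcal F$ in the norm $\max_h\|f_h\|_\infty$. Given $\delta\in(0,1)$ and $T\ge2$, GOLF is run with
$$
\beta=c\log\big(\mathscr N_{\mathcal F}(1/T)\,TH/\delta\big),\qquad c\ge40\text{ a fixed constant}. \tag{1}
$$

## 3 Warm-up: Regret without an exploration phase

The first lemma is deterministic. Note that $S_t$ includes the index $t$.

**Lemma 1.** *Let $\rho_1,\dots,\rho_T$ be distributions on $\mathcal Z$ with $\rho_t\le m$ pointwise, and put $S_t=\rho_1+\dots+\rho_t$. Suppose that $\langle S_t,g_t^2\rangle\le b$ for all $t\in[T]$. Then, for every finite $Z_0\subseteq\mathcal Z$,*
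$$
\sum_{t=1}^T\langle\rho_t,|g_t|\rangle\le\sqrt{bT}\,\Big(2\sqrt{|Z_0|}+\sqrt{m(\mathcal Z\setminus Z_0)\log(eT)}\Big).
$$

The second lemma lets us apply it to GOLF.

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the following holds for all $0\le t\le T$. We have $Q^\star\in\mathcal F^{(t)}$, and*
$$
\sum_{i=1}^t\big\langle\rho_h^i,(f_h-\mathcal T_hf_{h+1})^2\big\rangle\le6\beta\qquad\text{for all }f\in\mathcal F^{(t)},\ h\in[H].
$$

Together they give the following bound. All three proofs are in Appendix B.

**Proposition 1.** *On the event of Lemma 2, every finite $Z_0\subseteq\mathcal Z$ satisfies*
$$
{\tt Regret}(T)\le H\sqrt{7\beta T}\,\Big(2\sqrt{|Z_0|}+\sqrt{\max_h m_h(\mathcal Z\setminus Z_0)\,\log(eT)}\Big). \tag{2}
$$

**Remark:** *i)* Taking $Z_0=\emptyset$ recovers Theorem 1 of Xie et al. (2023).

*ii)* Each $m_h$ is summable, so its mass outside $Z_0$ can be made arbitrarily small. For a fixed MDP, optimizing Eq. (2) therefore gives a bound that is $o(\sqrt{\beta T\log T})$ as $T\to\infty$.

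## 4 Partial/rest coverage trade-off

### 4.1 Definition of partial/rest coverage condition

Fix a reference policy $\bar\pi\in\Pi$, a radius $\zeta\in[0,2]$ and a constant $c_1\ge1$. The partial policy class at step $h$ is
$$
\mathcal M_h=\{\pi\in\Pi:\|\rho_h^\pi-\rho_h^{\bar\pi}\|_1\le\zeta\}.
$$

**Definition 2** (Liu et al., 2023). Let $\hat m_h=\sup_{\pi\in\mathcal M_h}\rho_h^\pi$ and $\hat\mu_h=\hat m_h/\hat m_h(\mathcal Z)$. Define
$$
P_{\tt cov}=\max_h\hat m_h(\mathcal Z),\qquad
P_{\tt out}=\sup_{h,\ \pi\in\Pi\setminus\mathcal M_h}\Big\|\frac{\rho_h^\pi}{\hat\mu_h}\mathbf 1_{\mathcal B_h^\pi}\Big\|_2^{1/2},
$$
where $\mathcal B_h^\pi=\{z:\rho_h^\pi(z)>c_1P_{\tt cov}\hat\mu_h(z)\}$.

**Remark:** *i)* As in Section 2.3, $\hat\mu_h$ is the unique optimal covering distribution for $\mathcal M_h$. Also $1\le P_{\tt cov}\le C_{\tt cov}$.

*ii)* Liu et al. use the individual sets $\mathcal B_h^\pi$ in their proof, while their displayed definition intersects them over $\pi\notin\mathcal M_h$. Intersecting can only decrease $P_{\tt out}$. Our proof of Eq. (3) and our counterexample to its uniform reading apply to both versions.

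### 4.2 Sublinear regret bound

**Theorem 1.** *Under Assumptions 1 and 2, there is a finite $T_0$, depending only on $m_1,\dots,m_H$, with the following property. For any $\delta\in(0,1)$ and $T\ge2$, run GOLF with $\beta$ as in Eq. (1). With probability at least $1-\delta$, simultaneously for all $\bar\pi$, $\zeta$ and $c_1\ge1$,*
$$
{\tt Regret}(T)\le5H\Big(\sqrt{c_1P_{\tt cov}}+\frac{P_{\tt out}}{\sqrt{P_{\tt cov}}}\Big)\sqrt{\beta T\log T} \tag{3}
$$
*holds in each of the following cases.*

**Case 1.** *$T\ge2$ is arbitrary and $c_1\ge C_{\tt cov}/P_{\tt cov}$.*

**Case 2.** *$c_1\ge1$ is arbitrary and $T\ge T_0$.*

*In either case, if $\zeta$ is balanced, meaning that $P_{\tt out}=\sqrt{c_1}P_{\tt cov}$, then*
$$
{\tt Regret}(T)\le10H\sqrt{c_1^{1/2}P_{\tt out}\,\beta T\log T}. \tag{4}
$$
*On the same event, with no restriction on $c_1\ge1$ or $T\ge2$,*
$$
{\tt Regret}(T)\le5H\max\big\{\sqrt{c_1P_{\tt cov}},\,P_{\tt out}\big\}\sqrt{\beta T\log T}. \tag{5}
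$$

**Remark:** Eqs. (3) and (4) are the two regret bounds in Theorem 1 of Liu et al. (2023), with explicit constants.

*i)* Their statement asserts that some $c_1$ works for all $\delta$ and $T$. Case 1 proves this, and the single choice $c_1=C_{\tt cov}$ serves every $\bar\pi$ and $\zeta$.

*ii)* Their accompanying remark allows a prescribed $c_1$ of size at most $H$. Since ${\tt Regret}(T)\le T$, Case 2 gives Eq. (3) for every $c_1\ge1$ and every $T\ge2$, up to the additive term $T_0$. Their $\mathcal O$-notation also discards instance-dependent terms that do not grow with $T$ (see the final regret displays of their Appendices B.2 and D.2).

*iii)* Our $T_0$ can be very large. It cannot be replaced by their additive term $HP_{\tt cov}$, as Section 4.3 shows. Case 2 also says nothing in favor of this particular pair of coefficients, by Remark *ii)* after Proposition 1.

**Proof sketch of Theorem 1:** For Case 1, take $Z_0=\emptyset$ in Eq. (2). For Case 2, take $Z_0$ so large that every $m_h$ has mass at most $1$ outside it. For Eq. (5), bound a single coordinate by the $\ell_2$ norm to get
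$$
C_{\tt cov}\le\max\{c_1P_{\tt cov},\,P_{\tt out}^2\}. \tag{6}
$$
The full proof is in Appendix C.1.

### 4.3 Limits of the trade-off

The next result shows that Eq. (3) can fail outside the two cases, whatever the algorithm. It is proved in Appendix C.2.

**Proposition 2.** *Let $K\ge2$ be an integer, $1\le c_1<K$ and $T=K(K-1)/2$. There is a family of MDPs with $H=3$ that share their transitions and a class $\mathcal F$ of size $\mathcal O(K^3)$, such that:*

1. *Assumptions 1 and 2 hold. With $\Pi$ the greedy class, some $\bar\pi$ and $\zeta$ give $P_{\tt cov}=P_{\tt out}=K$, while $C_{\tt cov}=K^2-K+1$.*
2. *Every algorithm playing policies in $\Pi$ has, on some member of the family, ${\tt Regret}(T)=T\ge\frac12P_{\tt out}\sqrt T$ with probability at least $1/2$.*

**Remark:** Take $\delta=1/4$, so that $\beta=\mathcal O(\log K)$.

*i)* The regret is of order $K^2$, whereas the right side of Eq. (3) is $\mathcal O(\sqrt{c_1}K^{3/2}\log K)$. Hence Eq. (3) fails for large $K$ whenever $c_1=o(K/\log^2K)$, even with a larger absolute constant and an added $\mathcal O(HP_{\tt cov})$. This includes every $c_1\le H$. At $c_1=1$ the radius is balanced, so Eq. (4) fails too.

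*ii)* Here $C_{\tt cov}/P_{\tt cov}\le K$. Thus the threshold in Case 1 and the term $P_{\tt out}$ in Eq. (5) are both sharp on this family, up to logarithmic factors.

*iii)* The gap in the original proof lies in Case 2 of its Appendix D.2. For a pair $z$ with a large density ratio in episode $t$, the cumulative occupancy is taken to have grown by $P_{\tt cov}\hat\mu_h(z)$ in every episode since the stopping time. But the intervening policies need not have visited $z$ at all.

The original theorem closes by asserting that a balanced radius always exists and satisfies $P_{\tt out}\le C_{\tt cov}$. Appendix C.3 refutes both assertions.

**Proposition 3.** *Under Assumptions 1 and 2, there is an instance with no balanced radius for any $c_1\ge1$. There is also an instance with $c_1=H=3$ and a balanced radius at which $P_{\tt out}>C_{\tt cov}$.*

## 5 Coverage conditions in linear MDP

Theorem 2 of Liu et al. (2023) concerns LSVI-UCB (Jin et al., 2020) with features $\phi\in\mathbb R^d$, regularization $\lambda=T^\eta$ and a bonus coefficient of order $\sqrt\lambda Hd$. Let $\Lambda_h^t$ be the regularized Gram matrix. The theorem assumes a distribution $\mu$ with
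$$
\mathbb E_\mu[\phi\phi^\top]\succeq\gamma I\succ0,\qquad \mathrm{Var}_\mu\big[\phi^\top(\Lambda_h^t)^{-1}\phi\big]=\mathcal O(\lambda^{-2\alpha}).
$$
It asserts $\mathcal O(\log T)$ regret when $\eta\in(0,1]$ and $\eta(\alpha-1)\ge1/2$. The following example, verified in Appendix D, contradicts it at $\eta=1$ and $\alpha=2$.

**Proposition 4.** *There are a fixed linear MDP with $H=1$ and $d=2$, and a fixed tie-breaking order, with the following property. For $\lambda=T$ and any bonus coefficient at least $\sqrt\lambda Hd$, the conditions above hold with $\gamma=1/2$ and variance zero, yet LSVI-UCB has regret $T/2$.*

## 6 Conclusion

The partial/rest regret bound follows from Cauchy–Schwarz, two elementary integrals and one exponential moment. It holds for a suitable $c_1$ at all $T\ge2$, and for every $c_1$ at large $T$. A guarantee that is uniform over instances cannot keep the factor $1/\sqrt{P_{\tt cov}}$. By Eq. (6), the corrected bound is never better than the bound in terms of $C_{\tt cov}$.

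## References

- P. Amortila, D. J. Foster, N. Jiang, A. Sekhari and T. Xie. Harnessing density ratios for online reinforcement learning. *ICLR*, 2024a. arXiv:2401.09681.
- P. Amortila, D. J. Foster and A. Krishnamurthy. Scalable online exploration via coverability. *ICML*, 2024b. arXiv:2403.06571.
- P. Auer, N. Cesa-Bianchi and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 2002.
- K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
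- C. Jin, Z. Yang, Z. Wang and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- C. Jin, Q. Liu and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- G. Li, W. Zhan, J. D. Lee, Y. Chi and Y. Chen. Reward-agnostic fine-tuning: Provable statistical benefits of hybrid reinforcement learning. *NeurIPS*, 2023.
- F. Liu, L. Viano and V. Cevher. What can online reinforcement learning with function approximation benefit from general coverage conditions? *ICML*, 2023. arXiv:2304.12886.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- K. Tan and Z. Xu. A natural extension to online algorithms for hybrid RL with limited coverage. *RLC*, 2024. arXiv:2403.09701.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
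- T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023. arXiv:2210.04157.
- T. Zhang. *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press, 2023.

# Appendix

Appendices B and C.1 contain the entire proof of Theorem 1. Appendices C.2, C.3 and D contain the counterexamples.

## A Flowchart of GOLF

Start with $\mathcal F^{(0)}=\mathcal F$. In episode $t=1,\dots,T$:

1. Choose $f^t\in\mathcal F^{(t-1)}$ maximizing $\max_af_1(s_1,a)$, and let $\pi^t$ be its greedy policy.
2. Play $\pi^t$, and record $z_h^t=(s_h^t,a_h^t)$, $r_h(z_h^t)$ and $s_{h+1}^t$ for each $h$.
3. Set
$$
\mathcal F^{(t)}=\Big\{f\in\mathcal F:\ \mathcal L_h^t(f_h,f_{h+1})-\inf_{u\in\mathcal F_h}\mathcal L_h^t(u,f_{h+1})\le\beta\ \text{ for all }h\Big\},
$$
where $\mathcal L_h^t(u,v)=\sum_{i\le t}\big(u(z_h^i)-r_h(z_h^i)-\max_av(s_{h+1}^i,a)\big)^2$.

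## B Proofs for Section 3

### B.1 Proof of Lemma 1

Fix $z$ and suppress it from the notation. Put $S_0=0$, and omit terms with $\rho_t=0$. The interval $(S_{t-1},S_t]$ has length $\rho_t$. Every $u$ in it satisfies $\rho_t/S_t\le\min\{1,m/u\}$ and $1/\sqrt{S_t}\le1/\sqrt u$. Since $S_T\le mT$,
$$
\sum_t\frac{\rho_t^2}{S_t}\le\int_0^{mT}\min\Big\{1,\frac mu\Big\}\,du=m\log(eT),
\qquad
\sum_t\frac{\rho_t}{\sqrt{S_t}}\le\int_0^{S_T}\frac{du}{\sqrt u}=2\sqrt{S_T}. \tag{7}
$$

Outside $Z_0$, Cauchy–Schwarz over the pairs $(t,z)$ gives
$$
\sum_{t,\,z\notin Z_0}\rho_t|g_t|
\le\Big(\sum_{t,\,z\notin Z_0}\frac{\rho_t^2}{S_t}\Big)^{1/2}\Big(\sum_t\langle S_t,g_t^2\rangle\Big)^{1/2}
\le\sqrt{m(\mathcal Z\setminus Z_0)\log(eT)}\,\sqrt{bT}.
$$

Inside $Z_0$, use $|g_t|\le\sqrt{b/S_t}$ and $S_T(\mathcal Z)=T$:
$$
\sum_{t,\,z\in Z_0}\rho_t|g_t|\le2\sqrt b\sum_{z\in Z_0}\sqrt{S_T(z)}\le2\sqrt{b\,|Z_0|\,T}.
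$$
Adding the two estimates proves the lemma. ∎

### B.2 Proof of Lemma 2

We use Hoeffding's lemma (Hoeffding, 1963): if $\xi$ has mean zero and lies in an interval of length $1$, then $\mathbb Ee^{\theta\xi}\le e^{\theta^2/8}$ for every real $\theta$.

Fix $f\in\mathcal F$ and $h\in[H]$, and define
$$
g=f_h-\mathcal T_hf_{h+1},\qquad
\xi_i=r_h(z_h^i)+\max_af_{h+1}(s_{h+1}^i,a)-(\mathcal T_hf_{h+1})(z_h^i),\qquad
X_i=g(z_h^i)^2-2g(z_h^i)\xi_i .
$$
Completeness gives $|g|\le1$. Expanding the squares gives
$$
\sum_{i\le t}X_i=\mathcal L_h^t(f_h,f_{h+1})-\mathcal L_h^t(\mathcal T_hf_{h+1},f_{h+1}).
$$

Let $\mathcal H_i$ be the history before episode $i$, including the choice of $\pi^i$. Given $\mathcal H_i$ and $z_h^i$, the variable $\xi_i$ has mean zero and lies in an interval of length $1$. Hoeffding's lemma and the inequality $e^{-u/2}\le1-u/3$ on $[0,1]$ give
$$
\mathbb E[e^{-X_i}\mid\mathcal H_i]\le\langle\rho_h^i,e^{-g^2/2}\rangle\le1-\tfrac13\langle\rho_h^i,g^2\rangle\le e^{-\langle\rho_h^i,g^2\rangle/3}.
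$$
By the tower property, $W=\sum_{i\le t}\big(\frac13\langle\rho_h^i,g^2\rangle-X_i\big)$ satisfies $\mathbb Ee^W\le1$.

Choose one member of $\mathcal F$ from each ball of a minimal $1/T$-cover. This gives a $2/T$-net inside $\mathcal F$. Put $L=\log(\mathscr N_{\mathcal F}(1/T)TH/\delta)\ge\log2$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $W\le L$ for all $t$, all $h$ and all $f$ in the net.

Moving $f$ by $2/T$ moves $g$ and $\xi_i$ by at most $4/T$, and both lie in $[-1,1]$. So $W$ moves by at most $8/3+8+16<27$. Since $L+27\le40L\le\beta$, on this event every $f\in\mathcal F$, $t$ and $h$ satisfy
$$
\frac13\sum_{i\le t}\big\langle\rho_h^i,(f_h-\mathcal T_hf_{h+1})^2\big\rangle
\le\mathcal L_h^t(f_h,f_{h+1})-\mathcal L_h^t(\mathcal T_hf_{h+1},f_{h+1})+\beta. \tag{8}
$$

Both conclusions follow from Eq. (8).

- If $f\in\mathcal F^{(t)}$, the right side is at most $2\beta$, because $\mathcal T_hf_{h+1}\in\mathcal F_h$. This gives the bound $6\beta$.
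- Apply Eq. (8) to $Q^\star$ with its $h$-th coordinate replaced by any $u\in\mathcal F_h$. The left side is nonnegative and $\mathcal T_hQ_{h+1}^\star=Q_h^\star$, so $\mathcal L_h^t(Q_h^\star,Q_{h+1}^\star)\le\mathcal L_h^t(u,Q_{h+1}^\star)+\beta$. Hence $Q^\star\in\mathcal F^{(t)}$. ∎

### B.3 Proof of Proposition 1

Let $g_h^t=f_h^t-\mathcal T_hf_{h+1}^t$. Since $\pi^t$ is greedy for $f^t$,
$$
\langle\rho_h^t,g_h^t\rangle=\mathbb E_{\pi^t}\big[f_h^t(s_h,a_h)-r_h(s_h,a_h)-f_{h+1}^t(s_{h+1},a_{h+1})\big].
$$
Sum over $h$, and use $Q^\star\in\mathcal F^{(t-1)}$ together with the choice of $f^t$:
$$
\sum_h\langle\rho_h^t,g_h^t\rangle=\max_af_1^t(s_1,a)-V_1^{\pi^t}(s_1)\ge V_1^\star(s_1)-V_1^{\pi^t}(s_1).
$$
Since $f^t\in\mathcal F^{(t-1)}$ and $|g_h^t|\le1$, Lemma 2 also gives
$$
\sum_{i\le t}\langle\rho_h^i,(g_h^t)^2\rangle\le6\beta+1\le7\beta .
$$
Apply Lemma 1 at each step $h$, with $m=m_h$ and $b=7\beta$, and sum over $h$. ∎

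## C Proofs for Section 4

### C.1 Proof of Theorem 1

Work on the event of Lemma 2, which does not involve $\bar\pi$, $\zeta$ or $c_1$. For $T\ge2$ we have $\log(eT)\le3\log T$. So Eq. (2) with $Z_0=\emptyset$ gives
$$
{\tt Regret}(T)\le5H\sqrt{C_{\tt cov}\,\beta T\log T}. \tag{9}
$$

**Proof of Case 1:** Substitute $C_{\tt cov}\le c_1P_{\tt cov}$ in Eq. (9).

**Proof of Case 2:** Each $m_h$ is summable, so some finite nonempty $Z_0$ has $m_h(\mathcal Z\setminus Z_0)\le1$ for all $h$. Put $T_0=e^{16|Z_0|}$. For $T\ge T_0$, Eq. (2) gives
$$
{\tt Regret}(T)\le H\sqrt{7\beta T}\,\big(\tfrac12+\tfrac54\big)\sqrt{\log T}\le5H\sqrt{\beta T\log T}.
$$
This implies Eq. (3), because $c_1P_{\tt cov}\ge1$.

**Proof of Eq. (4):** At a balanced radius, both terms in the parentheses of Eq. (3) equal $(c_1^{1/2}P_{\tt out})^{1/2}$.

**Proof of Eq. (5):** Take $\pi\in\Pi$, $h\in[H]$ and $z\in\mathcal Z$. Suppose that $\rho_h^\pi(z)>c_1P_{\tt cov}\hat\mu_h(z)$. Then $z\in\mathcal B_h^\pi$, and $\pi\notin\mathcal M_h$ because $\hat m_h\le P_{\tt cov}\hat\mu_h$. Therefore $\rho_h^\pi(z)/\hat\mu_h(z)\le P_{\tt out}^2$. If $P_{\tt out}$ is finite, it follows that
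$$
m_h\le\max\{c_1P_{\tt cov},P_{\tt out}^2\}\,\hat\mu_h .
$$
Summing over $z$ gives Eq. (6), which is trivial when $P_{\tt out}=\infty$. Substitute it in Eq. (9). ∎

### C.2 Proof of Proposition 2

The construction places the standard search for one rewarding action behind $K$ gates. We describe it for any integers $K,N\ge2$.

**The MDPs:** The states are $s_1$, the gates $u_1,\dots,u_K$, and two further states $x$ and $y$. The action set is $[N]$, and ties go to the smallest action.

- At step 1, every state-action pair leads to a uniformly random gate.
- At step 2, action $2$ leads to $x$ and every other action leads to $y$.
- The only reward is $r_3=\mathbf 1_{\{(x,a^\star)\}}$, where $a^\star\in[N]$ indexes the family.

**The function class:** Let $q(s,a)=\mathbf 1\{a=2\}$. Let $\mathcal F_1$ consist of the constants $0$, $1/K$ and $1$, and put
$$
\mathcal F_2=\{0,q\}\cup\{\mathbf 1_{\{(u_i,2)\}}:i\in[K]\},\qquad
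\mathcal F_3=\{\mathbf 1_{\{(x,a)\}}:a\in[N]\}.
$$
Then $\mathcal T_30=r_3\in\mathcal F_3$, $\mathcal T_2\mathcal F_3=\{q\}$ and $\mathcal T_1\mathcal F_2=\mathcal F_1$. Also $Q^\star=(1,q,r_3)$. Both assumptions hold, and $|\mathcal F|=3(K+2)N$.

**The coefficients:** Say that a policy *opens* a gate if it plays action $2$ there at step 2. A greedy policy opens no gate, one gate or all gates. At step 3 it plays an arbitrary action at $x$. At every other state it reaches, it plays action $1$.

Let $\bar\pi$ open no gate, and take $\zeta=2/K$. At step 1 all greedy policies have the same occupancy measure. At steps 2 and 3, a policy opening $j$ gates is at $\ell_1$ distance $2j/K$ from $\bar\pi$. So $\mathcal M_2=\mathcal M_3$ consists of the policies that open at most one gate.

It follows that $\hat m_2$ equals $1/K$ on $2K$ pairs. Likewise, $\hat m_3$ equals $1$ at $(y,1)$ and $1/K$ at each $(x,a)$. Both vanish elsewhere. Over the whole class, $m_2=\hat m_2$, and $m_3$ equals $1$ on the $N+1$ pairs just listed. Hence
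$$
P_{\tt cov}=\max\{2,\,1+N/K\},\qquad C_{\tt cov}=N+1.
$$

Now consider a policy that opens all gates. At step 2 its density ratio is at most $2\le c_1P_{\tt cov}$, so $\mathcal B_2^\pi=\emptyset$. At step 3 its occupancy measure is a point mass at some $(x,a)$, where $\hat\mu_3(x,a)=1/(K+N)$. Therefore
$$
P_{\tt out}=\sqrt{K+N}\qquad\text{whenever }K+N>c_1P_{\tt cov}. \tag{10}
$$
Taking $N=K(K-1)$ proves the first claim.

**The regret:** Now $T=N/2$. Run the algorithm with all rewards replaced by zero. This run is well defined for GOLF, since backward least squares always produces a member of its confidence set.

The $T$ policies of this run prescribe at most $N/2$ different actions at $x$. By averaging, there is an action $a^\star$ that, with probability at least $1/2$, none of them prescribes.

Run the algorithm on the MDP indexed by this $a^\star$, with the same randomness. On that event, the two runs coincide by induction on the episode. Every policy played then has value $0$, while $V_1^\star(s_1)=1$. Thus ${\tt Regret}(T)=T$. Finally, $T\ge K^2/4$ gives $T\ge\frac12K\sqrt T$. ∎

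### C.3 Proof of Proposition 3

Take $H=1$, one state and two actions. Let $\mathcal F_1$ consist of the indicators of the two actions, let the reward be one of them, and let $\Pi$ be the two deterministic policies. For $\zeta<2$ we have $(P_{\tt cov},P_{\tt out})=(1,\infty)$. For $\zeta=2$ we have $(P_{\tt cov},P_{\tt out})=(2,0)$. No radius is balanced, whatever $c_1$ is.

For the second claim, take $K=10$, $N=2$ and $c_1=3$ in Appendix C.2. Then $P_{\tt cov}=2$ and $C_{\tt cov}=3$. Eq. (10) gives $P_{\tt out}=\sqrt{12}=\sqrt{c_1}P_{\tt cov}>3$. ∎

## D Proof for Section 5

Take one state and three actions $j\in\{0,1,-1\}$, with ties resolved in favor of $0$. Put $\phi_j=(1,j)^\top/\sqrt2$ and $\theta=(1,1)^\top/\sqrt2$. The reward is $\phi_j^\top\theta=(1+j)/2$, and the transition probability is $\phi_j^\top(\sqrt2,0)^\top=1$. This is a linear MDP with $\|\phi_j\|_2\le1$ and parameter norms at most $\sqrt d$.

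Let $B\ge2\sqrt T$ be the bonus coefficient, and let $\hat w^t$ be the ridge estimate from the first $t-1$ episodes. In episode $t$, LSVI-UCB plays an action maximizing the index
$$
\min\Big\{1,\ \phi_j^\top\hat w^t+B\sqrt{\phi_j^\top(\Lambda^t)^{-1}\phi_j}\Big\}.
$$

Suppose that only action $0$ has been played so far. Then $\Lambda^t=\mathrm{diag}\big(T+\frac{t-1}2,\,T\big)$ and $\phi_0^\top\hat w^t\ge0$. The bonus of action $0$ is $B/\sqrt{2T+t-1}\ge2/\sqrt3>1$. Its index is therefore $1$, the largest possible value, and it is played again. By induction it is played in every episode, so the regret is $T/2$.

Let $\mu$ be uniform on $\{1,-1\}$. Then $\mathbb E_\mu[\phi\phi^\top]=I/2$. Every $\Lambda^t$ is diagonal, so $\phi_j^\top(\Lambda^t)^{-1}\phi_j$ takes the same value at $j=1$ and $j=-1$. Its variance under $\mu$ is zero, which proves Proposition 4. ∎
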